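# A CHANGE OF VARIABLE PROOF OF THE POSTERIOR CALCULUS FOR WEIGHTED GAMMA PROCESSES

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* The disintegration theorem of James (2003) for weighted gamma processes on Polish spaces is proved directly from the definition of a gamma random measure. The shape is any boundedly finite measure, the weight is integrable on bounded sets, and the exponential tilt is by any non-negative measurable function. One substitution in the gamma integral accounts simultaneously for the tilt and for any number of latent points. No Laplace functional, Poisson representation, Palm formula or induction on the sample size is used. The posterior distributions of the semiparametric intensity models of that paper follow by normalization whenever the marginal likelihood is positive and finite.

*AMS* (2000) *subject classifications.* Primary 62G05; secondary 62F15, 60G57.

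*Key words and phrases.* Change of variable, disintegration, multiplicative intensity models, Pólya urn, weighted gamma processes.

## 1. Introduction

This article gives an elementary proof of the identity that underlies Bayesian inference for mixtures of weighted gamma processes. When an intensity is modelled as

$$\lambda(t|\mu,\theta)=\int_{\mathcal V}k(t,v,\theta)\,\mu(dv),$$

the likelihood consists of an exponential factor $e^{-\mu(f)}$, where $\mu(f)=\int f\,d\mu$, and $n$ integrals against $\mu$. Finding the posterior therefore amounts to reversing the order of integration in the measure

$$e^{-\mu(f)}\,\mu(dv_1)\cdots\mu(dv_n)\,\mathcal G(d\mu|\alpha,\beta),$$

where $\mathcal G(\cdot|\alpha,\beta)$ is the weighted gamma prior of Lo (1982). Lo and Weng (1989) did this on the real line. Theorem 1 of James (2003) does it on any Polish space, and yields the semiparametric posteriors of that paper.

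The proof in James (2003) has several stages. It takes the Laplace functional and the mean of the process from Lo (1982). Uniqueness of Laplace functionals then gives a tilting lemma, which absorbs $e^{-\mu(f)}$. A second use of uniqueness gives a lemma absorbing one factor $\mu(dv)$, and this lemma is iterated $n$ times. James (2002, 2005) carries out the corresponding steps for a Poisson process, from which the gamma process can be built. The one-point formula without a tilt also follows quickly from the Poisson representation and the equation of Mecke (1967) [see Dello Schiavo and Lytvynov (2017, Lemma 1)]. For the Dirichlet analogue see Last (2018), and for its inductive extension to $n$ points see Last and Picker (2026, section 2).

These stages can be replaced by a single calculation. With $\mu=\beta\gamma$ and $\gamma$ a gamma random measure, change variable to $\xi=(1+\beta f)\gamma$. The right side of the resulting identity depends on $\beta$ and $f$ only through a constant factor. When $\beta f$ is a step function, the identity is a finite product of ordinary gamma integrals, and bounded convergence gives the general case. Beyond the convergence theorems and Tonelli's theorem, only the elementary uniqueness theorem for measures is needed. The Laplace functional and both of James's lemmas come out as special cases.

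The ingredients have precedents. Ferguson (1973) proved the conjugacy of the Dirichlet process by computing on finite partitions. Dykstra and Laud (1981) used approximation by finitely many independent gamma increments on the half-line. The case $n=0$ of Lemma 1 below is a form of the multiplicative quasi-invariance of the gamma process, which Tsilevich, Vershik and Yor (2000, Theorem 3) prove by Laplace transforms and trace to Gelfand, Graev and Vershik. The contribution here is the proof, in which the rescaling and all $n$ latent points are handled by the same integral.

The article is arranged as follows. Section 1.1 evaluates that integral and section 2 fixes the definitions. The theorem is proved in section 3. For completeness, sections 4 and 5 deduce the posterior distributions and their partition form by the usual arguments.

1.1 *A space with one point.* Let $X_a$ denote a gamma variable with shape $a\ge0$ and unit scale, with $X_0=0$. Write $(a)_r=a(a+1)\cdots(a+r-1)$ and $(a)_0=1$. Take $t\ge0$, an integer $r\ge0$ and a measurable $\phi\ge0$, and put $Y=(1+t)X_a$. Then

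$$\mathbb E\left[e^{-tX_a}\,Y^r\phi(Y)\right]=(1+t)^{-a}\,(a)_r\,\mathbb E\,\phi(X_{a+r}).\tag{1}$$

For $a>0$, the substitution $y=(1+t)x$ turns the left side into

$$(1+t)^{-a}\int_0^\infty\phi(y)\,\frac{y^{a+r-1}e^{-y}}{\Gamma(a)}\,dy,$$

and $\Gamma(a+r)=(a)_r\Gamma(a)$. For $a=0$, both sides equal $\phi(0)$ if $r=0$ and vanish otherwise. Here and below $0\cdot\infty=0$.

The three factors on the right of (1) will become the Laplace functional, the urn measure and the posterior law.

## 2. Gamma Random Measures and the Urn Measure

Let $\mathcal V$ be a complete separable metric space. All sets and functions are taken to be measurable. Let $\mathcal M$ be the space of measures on $\mathcal V$ that are finite on bounded sets, with the $\sigma$-field generated by the maps $\mu\mapsto\mu(B)$ for bounded $B$. Write $w\mu$ for the measure $w(v)\mu(dv)$ and $\mu^n$ for the $n$-fold product of $\mu$.

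Fix $\alpha\in\mathcal M$; atoms are allowed. A *gamma random measure* with shape $\alpha$ is a random element $\gamma$ of $\mathcal M$ such that, for disjoint bounded $A_1,\dots,A_d$, the variables $\gamma(A_j)$ are independent and distributed as $X_{\alpha(A_j)}$ [see Kingman (1975)]. Let $\beta:\mathcal V\to[0,\infty)$ be $\alpha$-integrable on bounded sets. Since $\mathbb E\gamma(B)=\alpha(B)$, monotone convergence shows that $\beta\gamma\in\mathcal M$ almost surely. The law of $\beta\gamma$ is the *weighted gamma law* $\mathcal G(\cdot|\alpha,\beta)$.

For $\mathbf v=(v_1,\dots,v_n)\in\mathcal V^n$, put

$$\alpha_{\mathbf v}=\alpha+\sum_{i=1}^n\delta_{v_i},\qquad \gamma_{\mathbf v}=\gamma+\sum_{i=1}^n\varepsilon_i\delta_{v_i},$$

where the $\varepsilon_i$ are unit exponential variables, independent of one another and of $\gamma$. Shapes add under independent sums, so $\gamma_{\mathbf v}$ is a gamma random measure with shape $\alpha_{\mathbf v}$. It depends measurably on $\mathbf v$.

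The unnormalized urn measure of Blackwell and MacQueen (1973) is

$$m(d\mathbf v)=\prod_{i=1}^n\Big(\alpha+\sum_{l<i}\delta_{v_l}\Big)(dv_i).\tag{2}$$

Let $A_1,\dots,A_d$ be disjoint and bounded, with $a_j=\alpha(A_j)$. Call $Q=A_{j_1}\times\cdots\times A_{j_n}$ a *box*, and let $r_j$ be the number of times $A_j$ occurs in it. The successive occurrences of $A_j$ receive masses $a_j,a_j+1,\dots$ in (2). Hence

$$m(Q)=\prod_{j=1}^d(a_j)_{r_j},\qquad\text{and}\qquad \alpha_{\mathbf v}(A_j)=a_j+r_j\ \text{ for every }\mathbf v\in Q.\tag{3}$$

In particular $m$ is finite on products of bounded sets. When $n=0$, the space $\mathcal V^0$ is a single point, to which $m$ and $\mu^0$ give mass one.

## 3. The Disintegration Theorem on Polish Spaces

The identity is first proved in the new variable.

LEMMA 1. *Let $u:\mathcal V\to[0,\infty)$, and put*

$$\xi=(1+u)\gamma,\qquad c(u)=\exp\Big\{-\int_{\mathcal V}\ln(1+u)\,d\alpha\Big\}.$$

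*Then for every $n\ge0$ and every $h\ge0$ on $\mathcal V^n\times\mathcal M$,*

$$\mathbb E\Big[e^{-\gamma(u)}\int h(\mathbf v,\xi)\,\xi^n(d\mathbf v)\Big]=c(u)\int\mathbb E\,h(\mathbf v,\gamma_{\mathbf v})\,m(d\mathbf v).\tag{4}$$

The bracket is read as zero when $\gamma(u)=\infty$. Otherwise $\xi\in\mathcal M$, because $\xi(B)\le\gamma(B)+\gamma(u)$.

PROOF. Begin with test functions of the form

$$h(\mathbf v,\xi)=I\{\mathbf v\in B_1\times\cdots\times B_n\}\,\phi\big(\xi(B_1),\dots,\xi(B_\ell)\big),\tag{5}$$

where $\ell>n$, the $B_i$ are bounded, and $\phi\ge0$ is continuous with compact support in $[0,\infty)^\ell$.

*Step functions.* Suppose that $u$ takes finitely many values and has bounded support. Choose disjoint bounded $A_1,\dots,A_d$ such that $u=\sum_j t_jI_{A_j}$ and each $B_i$ is a union of some of the $A_j$. Then (5) is a finite sum of functions $I_Q(\mathbf v)\,\Phi(\xi(A_1),\dots,\xi(A_d))$ with $Q$ a box, so it is enough to treat one of these.

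The variables $Y_j=\xi(A_j)=(1+t_j)\gamma(A_j)$ are independent. Applying (1) in each coordinate, the left side of (4) is

$$\mathbb E\Big[\Phi(Y_1,\dots,Y_d)\prod_je^{-t_j\gamma(A_j)}Y_j^{r_j}\Big]=\prod_j(1+t_j)^{-a_j}\cdot\prod_j(a_j)_{r_j}\cdot\mathbb E\,\Phi(X_{a_1+r_1},\dots,X_{a_d+r_d}),$$

with independent gamma variables in the last factor. The first factor is $c(u)$. By (3), the second is $m(Q)$ and the third is $\mathbb E\,\Phi(\gamma_{\mathbf v}(A_1),\dots,\gamma_{\mathbf v}(A_d))$ for every $\mathbf v\in Q$. Their product is the right side of (4).

*General $u$.* Take step functions $u_s\uparrow u$ as above, and put $\xi_s=(1+u_s)\gamma$. For the test function (5), the bracket in (4) equals

$$e^{-\gamma(u)}\,\psi\big(\xi(B_1),\dots,\xi(B_\ell)\big),$$

where $\psi(x)=x_1\cdots x_n\phi(x)$ is bounded and continuous. Monotone convergence gives $\gamma(u_s)\to\gamma(u)$, $\xi_s(B_i)\to\xi(B_i)$ and $c(u_s)\to c(u)$. The brackets therefore converge boundedly, with limit zero when $\gamma(u)=\infty$. The integral on the right of (4) is finite and does not involve $u$. Thus (4) passes to the limit.

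*General $h$.* Each side of (4) integrates $h$ against a measure on $\mathcal V^n\times\mathcal M$. Letting $\phi\uparrow1$ shows that the two measures give the same finite mass to $B_1\times\cdots\times B_n\times\mathcal M$. Finite measures on $[0,\infty)^\ell$ are determined by the functions $\phi$, so the two measures agree whenever $\phi$ in (5) is replaced by the indicator of a Borel set. The sets so obtained are closed under intersection and generate the product $\sigma$-field, and countably many of them, each of finite mass, cover the space. Hence the measures are equal. □

The main theorem of James (2003) is now obtained by returning to the original variable.

THEOREM 1. *Let $\alpha\in\mathcal M$, let $\beta:\mathcal V\to[0,\infty)$ be $\alpha$-integrable on bounded sets, and let $f:\mathcal V\to[0,\infty)$. Put*

$$\beta^*=\frac{\beta}{1+\beta f},\qquad L(f)=\exp\Big\{-\int_{\mathcal V}\ln(1+\beta f)\,d\alpha\Big\},\qquad \pi(d\mathbf v)=m(d\mathbf v)\prod_{i=1}^n\beta^*(v_i).$$

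*Then for every $n\ge0$ and every non-negative or integrable $g$,*

$$\int_{\mathcal M}\int_{\mathcal V^n}g(\mathbf v,\mu)\,e^{-\mu(f)}\mu^n(d\mathbf v)\,\mathcal G(d\mu|\alpha,\beta)=L(f)\int_{\mathcal V^n}\int_{\mathcal M}g(\mathbf v,\mu)\,\mathcal G(d\mu|\alpha_{\mathbf v},\beta^*)\,\pi(d\mathbf v).\tag{6}$$

*Moreover, $\pi(d\mathbf v)=\int_{\mathcal M}\mu^n(d\mathbf v)\,\mathcal G(d\mu|\alpha,\beta^*)$.*

PROOF. Let $\mu=\beta\gamma$ and $u=\beta f$. Then $\mu=\beta^*\xi$, $\mu(f)=\gamma(u)$ and $c(u)=L(f)$, while $\beta^*\gamma_{\mathbf v}$ has law $\mathcal G(\cdot|\alpha_{\mathbf v},\beta^*)$. For $g\ge0$, identity (6) is therefore (4) with

$$h(\mathbf v,\xi)=g(\mathbf v,\beta^*\xi)\prod_{i=1}^n\beta^*(v_i).$$

Here $h$ is set to zero where $\beta^*\xi\notin\mathcal M$, an event that is null on both sides because $\beta^*\le\beta$. For integrable $g$, take positive and negative parts. The last assertion is (6) with $(\beta^*,0)$ in place of $(\beta,f)$ and $g$ free of $\mu$. □

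REMARK 1. Taking $n=0$ and $g=1$ in (6) shows that $L$ is the Laplace functional. The case $n=0$ with general $g$ is Lemma 1 of James (2003), and the case $n=1$, $f=0$ is Lemma 2 there.

REMARK 2. James (2003) works with $\alpha$-integrable $\beta$ and non-negative $f$ of bounded support, so Theorem 1 contains his statement. Dropping the support condition is useful in practice: the kernel $e^{-tv}$ on $v\ge0$ leads to an $f$ that is positive everywhere. A corresponding extension for Poisson processes appears in James (2005, Proposition 2.1).

REMARK 3. The metric served only to define boundedness. The proof applies to a $\sigma$-finite $\alpha$ on any measurable space. One fixes sets $\mathcal V_s\uparrow\mathcal V$ of finite $\alpha$-measure and calls a set bounded if it lies in one of them.

## 4. Posterior Distributions in Semiparametric Intensity Models

Let $\theta$ be a Euclidean parameter with prior $\pi(d\theta)$. For each $\theta$, the shapes and weights below satisfy the conditions of section 2. All kernels and exponents are non-negative and real-valued, and all ingredients are jointly measurable in $\theta$ and their other arguments. The weighted gamma laws then depend measurably on $\theta$, since the finite-dimensional distributions of $\gamma$ depend measurably on its shape.

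4.1 *Independent mixing measures.* Given $\theta$, let $\mu_1,\dots,\mu_q$ be independent with laws $\mathcal G(\cdot|\alpha_{j,\theta},\beta_{j,\theta})$. Let the data $\mathbf T$ have likelihood

$$\prod_{j=1}^q e^{-\mu_j(f_{j,\theta})}\prod_{i=1}^{n(j)}\int_{\mathcal V}k_{ji}(v,\theta)\,\mu_j(dv).\tag{7}$$

In a multiplicative intensity model with at-risk processes $Y_j$ and reference measure $\tau$, one has

$$k_{ji}(v,\theta)=k_j(T_{ji},v,\theta),\qquad f_{j,\theta}(v)=\int Y_j(s)\,k_j(s,v,\theta)\,\tau(ds).$$

This particular form is not needed below. Introduce one latent point $v_{ji}$ for each integral in (7). The joint posterior of $(\mathbf V,\mu,\theta)$ is the normalization of

$$\pi(d\theta)\prod_{j=1}^q\Big[\mathcal G(d\mu_j|\alpha_{j,\theta},\beta_{j,\theta})\,e^{-\mu_j(f_{j,\theta})}\prod_{i=1}^{n(j)}k_{ji}(v_{ji},\theta)\,\mu_j(dv_{ji})\Big].\tag{8}$$

Let $\beta^*_{j,\theta}$, $L_j(\theta)$ and $m_j(\cdot|\theta)$ be the quantities $\beta^*$, $L(f)$ and $m$ of Theorem 1 for the $j$th component. Put

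$$k^*_{ji}(v,\theta)=k_{ji}(v,\theta)\beta^*_{j,\theta}(v),\qquad D_j(\theta)=\int\prod_{i=1}^{n(j)}k^*_{ji}(v_{ji},\theta)\,m_j(d\mathbf v_j|\theta).$$

THEOREM 2. *The marginal likelihood is $D=\int\prod_jL_j(\theta)D_j(\theta)\,\pi(d\theta)$. If $0<D<\infty$, then*

$$\pi(d\theta|\mathbf T)=D^{-1}\prod_{j=1}^qL_j(\theta)D_j(\theta)\,\pi(d\theta).$$

*Given $(\theta,\mathbf T)$, the pairs $(\mathbf V_j,\mu_j)$ are independent, with laws*

$$\mathcal G\Big(d\mu_j\Big|\alpha_{j,\theta}+\sum_{i=1}^{n(j)}\delta_{v_{ji}},\,\beta^*_{j,\theta}\Big)\,\frac{\prod_{i}k^*_{ji}(v_{ji},\theta)\,m_j(d\mathbf v_j|\theta)}{D_j(\theta)}.\tag{9}$$

PROOF. By Theorem 1, the $j$th bracket in (8) has total mass $L_j(\theta)D_j(\theta)$. When this mass is positive and finite, the same theorem shows that the bracket is that mass times (9). If $0<D<\infty$, the remaining values of $\theta$ carry no mass in (8). Division by $D$ finishes the proof. □

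4.2 *A shared mixing measure.* Now let all $q$ intensities be mixtures over a single $\mu$, with law $\mathcal G(\cdot|\alpha_\theta,\beta_\theta)$ given $\theta$. List the functions $k_{ji}$ as $k_1,\dots,k_N$, where $N=\sum_jn(j)$, and put $f_\theta=\sum_jf_{j,\theta}$. Define $\beta^*_\theta$, $L(\theta)$, $m(\cdot|\theta)$, $k_i^*$ and $D(\theta)$ from these as in section 4.1.

THEOREM 3. *If $0<\int L(\theta)D(\theta)\,\pi(d\theta)<\infty$, then $\pi(d\theta|\mathbf T)\propto L(\theta)D(\theta)\,\pi(d\theta)$ and*

$$\pi(d\mathbf v,d\mu|\theta,\mathbf T)=\mathcal G\Big(d\mu\Big|\alpha_\theta+\sum_{i=1}^N\delta_{v_i},\,\beta^*_\theta\Big)\,\frac{\prod_{i}k^*_i(v_i,\theta)\,m(d\mathbf v|\theta)}{D(\theta)}.$$

PROOF. The likelihood is (7) with one component, so Theorem 2 applies. □

REMARK 4. The Cox model with covariates $\mathbf Z_i$ and baseline hazard $\int k(t,v)\mu(dv)$ is a special case. It has one kernel $k_i(v,\theta)=e^{\theta^t\mathbf Z_i}k(T_i,v)$ for each observed failure, and $f_\theta(v)=\sum_le^{\theta^t\mathbf Z_l}\int_0^{T_l}k(s,v)\,ds$, summed over all subjects.

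## 5. Representation by Partitions

The following form of the posterior is due to Lo (1984) and Lo and Weng (1989), and in the present setting to James (2003). Let $\mathbf p=\{C_1,\dots,C_{N(\mathbf p)}\}$ denote a partition of $\{1,\dots,N\}$ with cell sizes $e_l$.

THEOREM 4. *Under the condition of Theorem 3, the law of $(\mathbf V,\mu)$ given $(\theta,\mathbf T)$ is generated as follows. Draw $\mathbf p$ with probability*

$$W(\mathbf p|\theta)=\frac1{D(\theta)}\prod_{l=1}^{N(\mathbf p)}(e_l-1)!\int_{\mathcal V}\prod_{i\in C_l}k_i^*(v,\theta)\,\alpha_\theta(dv).$$

*Draw independent $V_l^*$ with laws proportional to $\prod_{i\in C_l}k_i^*(v,\theta)\,\alpha_\theta(dv)$, and set $V_i=V_l^*$ for $i\in C_l$. Finally draw $\mu$ from $\mathcal G(\cdot|\alpha_\theta+\sum_le_l\delta_{V_l^*},\beta^*_\theta)$.*

PROOF. Expand the product (2). In each term, every index either takes a new value from $\alpha_\theta$ or copies the value of an earlier index. Joining each index to the one it copies defines a partition $\mathbf p$. For a given $\mathbf p$, the least element of each cell must take a new value, and the $s$th element, for $s\ge2$, may copy any of its $s-1$ predecessors in the cell. Thus $\mathbf p$ arises from $\prod_l(e_l-1)!$ terms. Each of these is the image of $\prod_l\alpha_\theta(dv_l^*)$ under the map $v_i=v_l^*$, $i\in C_l$. Substitute this expansion in Theorem 3. □

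REMARK 5. If $\alpha_\theta$ has no atoms, the $V_l^*$ are almost surely distinct and $\mathbf p$ is the partition given by the ties in $\mathbf V$. If it has atoms, $\mathbf p$ is a latent partition that may be finer.

## References

BLACKWELL, D. and MACQUEEN, J.B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1**, 353-355.

DELLO SCHIAVO, L. and LYTVYNOV, E.W. (2017). A Mecke-type characterization of the Dirichlet-Ferguson measure. arXiv:1706.07602.

DYKSTRA, R.L. and LAUD, P.W. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9**, 356-367.

FERGUSON, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209-230.

JAMES, L.F. (2002). Poisson process partition calculus with applications to exchangeable models and Bayesian nonparametrics. arXiv:math/0205093.

JAMES, L.F. (2003). Bayesian calculus for gamma processes with applications to semiparametric intensity models. *Sankhyā* **65**, 179-206.

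JAMES, L.F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* **33**, 1771-1799.

KINGMAN, J.F.C. (1975). Random discrete distributions. *J.R. Statist. Soc. Ser. B* **37**, 1-22.

LAST, G. (2018). An integral characterization of the Dirichlet process. arXiv:1803.11465.

LAST, G. and PICKER, B. (2026). Stochastic analysis for the Dirichlet-Ferguson process. arXiv:2603.07104.

LO, A.Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete* **59**, 55-66.

LO, A.Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12**, 351-357.

LO, A.Y. and WENG, C.S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41**, 227-245.

MECKE, J. (1967). Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Z. Wahrsch. Verw. Gebiete* **9**, 36-58.

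TSILEVICH, N.V., VERSHIK, A.M. and YOR, M. (2000). Distinguished properties of the gamma process, and related topics. arXiv:math/0005287.
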